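\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=3cm,a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Dimension-dependent rates for firmly nonexpansive mappings]{Sharp dimension-dependent rates for iterations of firmly nonexpansive mappings}
\author{Claude}
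\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how slowly a single orbit of a firmly nonexpansive mapping of $\R^N$ can converge if it is to be slow at all times. Let $m=\lfloor N/2\rfloor$. Under a modulus of regularity of order $\varepsilon^p$ with $p>1$, the error can stay above a multiple of $n^{-\beta}$ if and only if $\beta\ge\min\{1,p^{1/m}/2\}/(p-1)$. Without any regularity assumption, the critical exponent for the residual $\norm{x_n-Tx_n}$ is $\frac12+\frac{1+\log m}{2m}+O(m^{-2}\log^2m)$. So neither of the known dimension-free exponents $1/(2(p-1))$ and $1/2$ can be sustained in finite dimension. The bounds hold in a finitary form which is uniform in the mapping.
\end{abstract}

\maketitle

\section{Introduction}
In \cite{PK}, Pischke and Kohlenbach apply the quantitative theory of Fej\'er monotone sequences from \cite{KLN,KLAN} to an algorithm of Iiduka and Yamada \cite{IY}. This algorithm treats equilibrium problems over the fixed point set of a firmly nonexpansive mapping $T:\R^N\to\R^N$. The dimension $N$ enters their rate of metastability for the iterates through compactness. It is absent from their bounds for asymptotic regularity and from the rate of convergence which they derive from a modulus of regularity.

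For a vanishing equilibrium function, the algorithm is the iteration $x_{n+1}=Tx_n$, which also underlies the proximal point method and many splitting methods. The standard rates for this iteration are again free of the dimension. The residual $\norm{x_n-Tx_n}$ is $o(n^{-1/2})$, see \cite{BL,DY}. If $T$ has a modulus of regularity of order $\varepsilon^p$ with $p>1$, then the distance to the limit is $O(n^{-1/(2(p-1))})$ by a theorem of Borwein, Li and Tam \cite[Theorem 3.3]{BLT}.

The exponent $1/2$ is known to be optimal in two senses. Gu and Yang \cite{GY} find the exact worst case after $n$ steps. It is attained in the plane, by a mapping which depends on $n$. Davis and Yin \cite{DY} give, for every $\alpha>1/2$, one orbit whose residual is at least of order $n^{-\alpha}$ for all $n$. Their example is a direct sum of infinitely many planar ones. Neither result says what can happen when one iterates a fixed mapping in a fixed finite dimension, which is the setting of \cite{PK}. We show that the answer depends on $N$. We find it exactly under regularity, and up to an error $O(N^{-2}\log N)$ in the exponent without regularity.

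\subsection{Analytical preliminaries}
We equip $\R^N$ with its Euclidean structure and write $m:=\lfloor N/2\rfloor$. A mapping $T:\R^N\to\R^N$ is \emph{firmly nonexpansive} if
\[
\norm{Tx-Ty}^2+\norm{(x-Tx)-(y-Ty)}^2\le\norm{x-y}^2\qquad(x,y\in\R^N).
\]
We use two standard facts (see \cite{BC}). If $\Fix(T)\ne\emptyset$, then $x_n:=T^nx_0$ converges to some $x^*\in\Fix(T)$. If $B:\R^N\to\R^N$ is continuous and monotone, then its resolvent $(\mathrm{Id}+B)^{-1}$ is everywhere defined and firmly nonexpansive, and its fixed points are the zeros of $B$.

\begin{definition}
An \emph{orbit} is a sequence $x_n=T^nx_0$, where $T$ is firmly nonexpansive and $\Fix(T)\ne\emptyset$. We denote its limit by $x^*$ and put
\[
R_n:=\norm{x_n-x^*},\qquad a_n:=x_n-Tx_n,\qquad v_n:=\norm{a_n}.
\]
The orbit is \emph{normalized} if $x^*=0$ and $R_0\le1$. For $p>1$ and $c>0$, it is \emph{$(p,c)$-regular} if
\[
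\dist(x,\Fix(T))^p\le c\norm{x-Tx}\quad\text{whenever }\norm{x-x^*}\le R_0.
\]
It is \emph{$p$-regular} if this holds for some $c$.
\end{definition}

In the language of \cite{KLAN}, the last condition says that $\varepsilon^p/c$ is a modulus of regularity. Any orbit can be normalized by a translation and a dilation, which only changes $c$. Firm nonexpansivity, applied to the pairs $x_n,x^*$ and $x_n,x_{n+1}$, gives
\begin{equation}\label{eq:firm}
v_n^2\le R_n^2-R_{n+1}^2,\qquad\norm{a_n-a_{n+1}}^2\le v_n^2-v_{n+1}^2 .
\end{equation}
In particular, $(R_n)$ and $(v_n)$ are nonincreasing. Since $\norm{x^*-u}\le\norm{x_n-u}$ for all $u\in\Fix(T)$, we also have
\begin{equation}\label{eq:dist}
R_n\le2\dist(x_n,\Fix(T)).
\end{equation}

\subsection{The critical exponents}
\begin{problem}[Slowest sustained rates in $\R^N$]
Determine
\begin{align*}
\alpha_N&:=\inf\{\alpha>0\mid\text{some orbit in $\R^N$ has }\liminf\nolimits_n n^\alpha v_n>0\},\\
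\beta_N(p)&:=\inf\{\beta>0\mid\text{some $p$-regular orbit in $\R^N$ has }\liminf\nolimits_n n^\beta R_n>0\}.
\end{align*}
\end{problem}

The results quoted above give $\alpha_N\ge1/2$ and $\beta_N(p)\ge1/(2(p-1))$, and we know of no earlier improvement of these bounds for $N\ge2$. For $m\ge1$, let $E_m:=(m+1)^{m+1}/m^m$, and let $\underline\alpha_m$ be the unique solution in $(1/2,1)$ of
\[
(2\alpha)^m\frac{\alpha}{1-\alpha}=E_m .
\]
We further put
\[
\overline\alpha_m:=\frac12E_m^{1/m},\qquad \beta^*_m(p):=\frac1{p-1}\min\Big\{1,\frac{p^{1/m}}2\Big\},\qquad\beta_0^*(p):=\frac1{p-1}.
\]

\begin{theorem}\label{thm:main}
Let $m=\lfloor N/2\rfloor$.
\begin{enumerate}[(a)]
\item For all $N\ge1$ and $p>1$ we have $\beta_N(p)=\beta^*_m(p)$, and the infimum is attained.
\item For all $N\ge2$ we have $\frac12<\underline\alpha_m\le\alpha_N\le\min\{1,\overline\alpha_m\}$. As $N\to\infty$,
\[
\alpha_N=\overline\alpha_m-O\Big(\frac{\log m}{m^2}\Big)=\frac12+\frac{1+\log m}{2m}+O\Big(\frac{\log^2m}{m^2}\Big).
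\]
\end{enumerate}
\end{theorem}

Thus $\alpha_N-\frac12$ is asymptotic to $(\log N)/N$. The lower bounds on the exponents come in a finitary form (Theorems \ref{thm:res} and \ref{thm:reg}): the faster rate is reached somewhere in every interval $[k,k^C]$ with $k\ge C$, where $C$ is uniform over the orbits in question. They cannot be improved to statements about all large $n$ (Remark \ref{rem:subseq}).

\subsection{The scope of the results}
The exponent $1/(p-1)$ is that of the proximal point method for the function $\norm{x}^{p+1}$. It persists for monotone operators under a growth condition which is stronger than regularity, see \cite[Section 8.4]{JSY}. By Theorem \ref{thm:main}(a), a $p$-regular orbit can sustain a smaller exponent precisely when $p<2^{\lfloor N/2\rfloor}$.

No smoothness of $T$ is assumed, and $\Fix(T)$ is arbitrary. For an averaged mapping, \eqref{eq:firm} holds up to a constant factor, which changes only constants in our proofs. Hence Theorems \ref{thm:res} and \ref{thm:reg} also cover the Krasnoselskii--Mann, forward--backward and Douglas--Rachford iterations with constant parameters in the averaged range. They do not follow from Fej\'er monotonicity. Indeed, they fail in the plane for the method of Iiduka and Yamada with a nonzero equilibrium function (Remark \ref{rem:IY}).

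The idea of the proof is that a slow orbit has to rotate. A rotation with frequency $\theta$ survives for at most about $\theta^{-2}$ steps, so new frequencies are needed again and again. Rotations with different frequencies lie in nearly orthogonal planes unless the later one is much smaller, and $\R^N$ has room for only $m$ such planes.

Several ingredients are classical. The near invariance of $\langle x_j,x_l\rangle$ under a common shift of $j$ and $l$, and the closeness of Ces\`aro means to fixed points, come from nonlinear ergodic theory \cite{Bai,BB}. A qualitative precursor of the rotation picture is the isometric action on limit sets in \cite{DS}. The resolvent step in Lemma \ref{lem:mean} is the Br{\o}ndsted--Rockafellar-type argument for enlargements of monotone operators \cite{BS}. We also use a Littlewood--Paley decomposition and the trace bound for the rank of a matrix.

\section{A spectral analysis of orbits}\label{sec:spec}
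In Sections \ref{sec:spec}--\ref{sec:reg}, all orbits are normalized. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $N$ and on the parameters $\alpha,\beta,p,c$ of the statement at hand, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. For a time $\tau\ge3$, we write $X\lessapprox Y$ if $X\le C(\log\tau)^CY$ with such a $C$.

\subsection{Frequency bands}
For $w\in\ell^1(\Z;\C^N)$, let $\norm{w}_1:=\sum_j\norm{w_j}$ and $(\Delta w)_j:=w_{j+1}-w_j$. A convolution operator on $\ell^1(\Z^d)$ is determined by its symbol, the Fourier series of its kernel, viewed as a function on $[-\pi,\pi]^d$. The symbol of $\Delta$ is $e^{\ii\omega}-1$. We will use the following standard fact.
\begin{enumerate}
\item[(M)] Let $d\in\{1,2\}$, let $s$ be smooth and supported in $[-3,3]^d$, and let $\theta_1,\dots,\theta_d\in(0,1]$. Then the operator with symbol $s(\omega_1/\theta_1,\dots,\omega_d/\theta_d)$ has norm $\lesssim\norm{s}_{C^{2d}}$ on $\ell^1(\Z^d)$.
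\end{enumerate}
Indeed, integrating by parts twice in each variable bounds the kernel at $l\in\Z^d$ by a constant times $\norm{s}_{C^{2d}}\prod_j\theta_j/(1+\theta_j^2l_j^2)$.

Fix a smooth, even, real function $\chi$ which equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Let $\kappa(u):=\chi(u)-\chi(2u)$ for $u>0$ and $\kappa(u):=0$ for $u\le0$. Then $\kappa$ is smooth and supported in $[1/2,2]$. By a \emph{frequency} we mean a number $\theta\in\{1,\frac12,\frac14,\dots\}$. Let $P_\theta$ and $Q_\theta$ be the operators with symbols $\chi(\omega/\theta)$ and $\kappa(\omega/\theta)$. For real $w$ and any frequency $\theta_0$,
\begin{equation}\label{eq:LP}
w=(w-P_1w)+\sum_{\theta>\theta_0}2\,\mathrm{Re}\,Q_\theta w+P_{\theta_0}w .
\end{equation}

\begin{lemma}[Bernstein inequalities]\label{lem:bern}
For every frequency $\theta$ and every $w\in\ell^1(\Z;\C^N)$:
\begin{gather*}
\norm{Q_\theta w}_1\lesssim\norm{w}_1,\qquad\norm{\Delta Q_\theta w}_1\asymp\theta\norm{Q_\theta w}_1,\\
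\norm{\Delta P_\theta w}_1\lesssim\theta\norm{w}_1,\qquad\norm{w-P_1w}_1\lesssim\norm{\Delta w}_1 .
\end{gather*}
In particular, $\theta\norm{Q_\theta w}_1\lesssim\norm{\Delta w}_1$.
\end{lemma}
\begin{proof}
Let $\tilde\kappa$ be smooth, equal to $1$ on $[1/2,2]$ and supported in $[1/4,3]$. The first three relations follow from (M), applied to $\kappa(u)$, to $\tilde\kappa(u)\big((e^{\ii\theta u}-1)/\theta\big)^{\pm1}$ and to $\chi(u)(e^{\ii\theta u}-1)/\theta$. For the fourth, $(1-\chi(\omega))/(e^{\ii\omega}-1)$ extends to a smooth $2\pi$-periodic function, so its Fourier coefficients are summable. The last claim follows because $\Delta$ and $Q_\theta$ commute.
\end{proof}

\begin{definition}
For an orbit and an integer $\tau\ge3$, let $y^\tau_n:=x_n$ if $\tau\le n<2\tau$, and $y^\tau_n:=0$ for all other $n\in\Z$. The \emph{amplitude} of the frequency $\theta$ at time $\tau$ is
\[
r(\tau,\theta):=\frac1\tau\norm{Q_\theta y^\tau}_1 .
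\]
\end{definition}
By Lemma \ref{lem:bern}, we always have $r(\tau,\theta)\lesssim R_\tau\le1$.

\subsection{The role of the dimension}
For $z,z'\in\C^N$, let $z\cdot z'$ be the complex \emph{bilinear} extension of the inner product of $\R^N$. We call two frequencies \emph{separated} if one is at least $8$ times the other.

\begin{lemma}\label{lem:orth}
Let $\tau\le\tau'$, $z:=Q_\theta y^\tau$ and $z':=Q_{\theta'}y^{\tau'}$. Then
\[
\sum_{j,l\in\Z}|z_j\cdot z'_l|\lesssim\frac{\tau'R_\tau^2}{\theta}.
\]
If $\theta$ and $\theta'$ are separated, the same holds with $\overline{z'_l}$ in place of $z'_l$.
\end{lemma}
\begin{proof}
Let $G(j,l):=\langle y^\tau_j,y^{\tau'}_l\rangle$ and $DG(j,l):=G(j+1,l+1)-G(j,l)$. The function $G$ vanishes outside the rectangle $[\tau,2\tau)\times[\tau',2\tau')$, which meets at most $2\tau'$ diagonals $l-j=\mathrm{const}$. Inside the rectangle,
\[
2G(j,l)=\norm{x_j}^2+\norm{x_l}^2-\norm{x_j-x_l}^2 .
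\]
As $T$ is nonexpansive and $T0=0$, each of the three squares is nonincreasing along a diagonal. They are bounded by $R_\tau^2$, $R_\tau^2$ and $4R_\tau^2$. Including the two jumps at the boundary, the variation of $G$ along a diagonal is therefore at most $5R_\tau^2$. Hence
\begin{equation}\label{eq:DG}
\norm{DG}_{\ell^1(\Z^2)}\le10\tau'R_\tau^2 .
\end{equation}

The arrays $(z_j\cdot z'_l)$ and $(z_j\cdot\overline{z'_l})$ are the images of $G$ under the operators with symbols $\kappa(\omega/\theta)\kappa(\pm\omega'/\theta')$, with the signs $+$ and $-$ respectively. The symbol of $D$ is $e^{\ii(\omega+\omega')}-1$. Put $\Theta:=\max\{\theta,\theta'\}$ and
\[
s(u,u'):=\kappa(u)\kappa(\pm u')\frac{\Theta}{e^{\ii\Theta\zeta}-1},\qquad\text{where }\zeta:=\frac\theta\Theta u+\frac{\theta'}\Theta u' .
\]
On the support of $\kappa(u)\kappa(\pm u')$ we have $1/4\le|\zeta|\le4$; for the sign $-$ this uses separation. In this range, each derivative of $\zeta\mapsto\Theta/(e^{\ii\Theta\zeta}-1)$ is bounded uniformly in $\Theta\in(0,1]$. So $\norm{s}_{C^4}\lesssim1$. The array in question is the image of $DG$ under the operator with symbol $\Theta^{-1}s(\omega/\theta,\omega'/\theta')$. The claim now follows from (M), \eqref{eq:DG} and $\Theta\ge\theta$.
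\end{proof}

The next proposition is where the dimension enters.

\begin{proposition}\label{prop:key}
Let $3\le\tau_0\le\dots\le\tau_m$, let $\theta_0,\dots,\theta_m$ be pairwise separated frequencies, and let $r_i:=r(\tau_i,\theta_i)$. Then there are $0\le i\le j\le m$ with
\[
\tau_i\theta_ir_ir_j\lesssim R_{\tau_i}^2 .
\]
\end{proposition}
\begin{proof}
We may assume that all $r_i$ are positive. For a nonzero $w\in\ell^1(\Z;\C^N)$, the Hermitian matrix
\[
M_w:=\frac1{\norm{w}_1}\sum_{l:\,w_l\ne0}\frac{w_l\overline{w_l}^{\,\top}}{\norm{w_l}}
\]
is positive semidefinite with trace $1$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:trace}
0\le\tr(M_wM_{w'})\le\frac1{\norm{w}_1\norm{w'}_1}\sum_{l,l'}|\overline{w_l}\cdot w'_{l'}|\le1 .
\end{equation}
Let $z^i:=Q_{\theta_i}y^{\tau_i}$. Let $M$ be the sum of the $2m+2$ matrices belonging to the list $z^0,\overline{z^0},\dots,z^m,\overline{z^m}$, and let $X$ be the sum of $\tr(M_wM_{w'})$ over the ordered pairs of different positions in this list. Then
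\[
(2m+2)^2=(\tr M)^2\le N\tr(M^2)\le(2m+1)(2m+2+X),
\]
so $X\ge1$. Hence some pair of different positions has $\tr(M_wM_{w'})\ge(2m+2)^{-2}$, say with $w\in\{z^i,\overline{z^i}\}$, $w'\in\{z^j,\overline{z^j}\}$ and $i\le j$. For this pair, the sum in \eqref{eq:trace} is either $\sum|z^i_l\cdot z^j_{l'}|$ or $\sum|z^i_l\cdot\overline{z^j_{l'}}|$, and the latter occurs only if $i\ne j$. Lemma \ref{lem:orth} gives
\[
1\lesssim\frac1{\tau_ir_i\,\tau_jr_j}\cdot\frac{\tau_jR_{\tau_i}^2}{\theta_i}.\qedhere
\]
\end{proof}

\subsection{Logarithmic time}
We will apply Proposition \ref{prop:key} at times of the form $k^{t+o(1)}$. The first lemma provides suitable times, and the second will produce $m+1$ frequencies which compete for space.

\begin{lemma}\label{lem:plateau}
Let $\gamma>0$, let $s$ be an integer which is sufficiently large in terms of $\gamma$, and let $\varepsilon:=(\log\log s)^{-1/2}$. If $n^{-\gamma}<u_n\le1$ for all $n\in[s,s^2]$, then there is an integer $\tau\ge s$ with $2\tau\le s^{1+\varepsilon}$ and $u_{2\tau}\ge u_\tau/\log\tau$.
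\end{lemma}
\begin{proof}
Otherwise, with $l:=\lfloor\varepsilon\log_2s\rfloor$, we get $s^{-2\gamma}<u_{2^ls}\le(\log s)^{-l}$. This fails for large $s$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $d\ge0$ be an integer, let $\sigma,C>1$ and let $0<S_0<S_1<\dots$. For $a\in\N$, let $O_a\subseteq[S_a/C,CS_a]$ be an open interval whose endpoints have ratio $\sigma(S_{a+1}/S_a)^d$. Then some point lies in at least $d+1$ of the intervals $O_a$.
\end{lemma}
\begin{proof}
With respect to $dy/y$, the measures of $O_0,\dots,O_{n-1}$ add up to $d\log(S_n/S_0)+n\log\sigma$. Their union has measure at most $\log(S_n/S_0)+2\log C$. For large $n$, the first number exceeds $d$ times the second.
\end{proof}

\begin{definition}\label{def:blocks}
Let $\sigma>1$ and $\Gamma:=\{1,\sigma,\sigma^2,\dots\}$. Let $F:\Gamma\to\R$ satisfy $F(t)\ge t/2$, so that $F$ takes each value only finitely often. The \emph{blocks} $(S_a,L_a,F_a)_{a\in\N}$ of $F$ are defined by $S_0:=1$ and
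\[
F_a:=F(S_a),\qquad L_a:=\max\{t\in\Gamma\mid F(t)=F_a\},\qquad S_{a+1}:=\sigma L_a .
\]
\end{definition}
By construction, the values $F_a$ are pairwise distinct, and $S_a\le L_a\le2F_a$.

\section{Asymptotic regularity}\label{sec:res}
We first show that a large residual is carried by a frequency of size at most about $\tau^{-1/2}$.

\begin{lemma}\label{lem:speed}
Let $0<\alpha<1$ and let $\tau$ be sufficiently large in terms of $N$ and $\alpha$. Suppose that $v_{2\tau}\ge\max\{v_\tau/\log\tau,(2\tau)^{-\alpha}\}$. Then there is a frequency $\theta$ with
\[
\theta\lessapprox\tau^{-1/2}\qquad\text{and}\qquad\tau^{-\alpha}\lessapprox\theta\,r(\tau,\theta).
\]
\end{lemma}
\begin{proof}
Write $y:=y^\tau$ and $\Delta y=w+e$, where $w_n:=-a_n$ for $\tau\le n\le2\tau-2$ and $w_n:=0$ otherwise. Then $e$ is supported in $\{\tau-1,2\tau-1\}$ and $\norm{e}_1\le2$. By \eqref{eq:firm} and the Cauchy--Schwarz inequality,
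\[
\norm{\Delta y}_1\ge(\tau-1)v_{2\tau},\qquad\norm{\Delta w}_1\le3\sqrt\tau\,v_\tau .
\]
Apply \eqref{eq:LP} to $\Delta y$ with $\theta_0\asymp1/\tau$. By Lemma \ref{lem:bern}, the first and the last term have norms $\lesssim\sqrt\tau\,v_\tau+1$ and $\lesssim\theta_0\tau\lesssim1$. By the hypothesis, both are $o(\tau v_{2\tau})$, uniformly in the orbit. Therefore
\[
\tau v_{2\tau}\lesssim\sum_{\theta>\theta_0}\norm{\Delta Q_\theta y}_1\lesssim\sum_{\theta>\theta_0}\tau\theta\,r(\tau,\theta).
\]
The sum has $O(\log\tau)$ terms, so $\theta\,r(\tau,\theta)\gtrsim v_{2\tau}/\log\tau$ for some $\theta$. This gives the second claim. For this $\theta$, Lemma \ref{lem:bern} yields
\[
\frac{\tau v_{2\tau}}{\log\tau}\lesssim\norm{Q_\theta\Delta y}_1\lesssim\norm{Q_\theta w}_1+1\lesssim\frac{\sqrt\tau\,v_\tau}\theta+1 .
\]
The left-hand side is at least $\tau^{1-\alpha}/(2\log\tau)$, so the summand $1$ can be absorbed. Hence $\theta\lesssim\tau^{-1/2}\log^2\tau$.
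\end{proof}

\begin{theorem}[Finitary version of the lower bound in Theorem \ref{thm:main}(b)]\label{thm:res}
Let $N\ge2$ and $\alpha<\underline\alpha_m$. There is a constant $C=C(N,\alpha)$ such that every normalized orbit in $\R^N$ satisfies
\[
\forall k\ge C\ \exists n\in[k,k^C]\ \big(\norm{x_n-Tx_n}\le n^{-\alpha}\big).
\]
\end{theorem}
\begin{proof}
We may assume $\alpha>1/2$. The maximum of $q^m(\alpha-q/2)$ over $q\ge0$ is attained at $q=2\alpha m/(m+1)$ and equals $(2\alpha)^m\alpha/E_m$. This is less than $1-\alpha$ because $\alpha<\underline\alpha_m$. So we can fix $\sigma>1$ with
\begin{equation}\label{eq:sigma1}
\sigma^{m+1}q^m(\alpha-q/2)\le1-\alpha\qquad(q\ge0).
\end{equation}
Let $\Gamma$ be as in Definition \ref{def:blocks}.

Suppose that the theorem fails. Then for each integer $\nu\ge1$ there are $k_\nu\ge\nu$ and a normalized orbit with $v_n>n^{-\alpha}$ on $[k_\nu,k_\nu^\nu]$. Fix $t\in\Gamma$. For large $\nu$, Lemma \ref{lem:plateau} with $s=\lceil k_\nu^t\rceil$ gives a time $\tau_\nu(t)=k_\nu^{t+o(1)}$ at which Lemma \ref{lem:speed} applies to the $\nu$-th orbit. Let $\theta_\nu(t)$ be the resulting frequency and $r_\nu(t)$ its amplitude. As $r_\nu(t)\lesssim1$, we have
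\[
k_\nu^{-\alpha t-o(1)}\le\theta_\nu(t)\le k_\nu^{-t/2+o(1)}.
\]
After passing to a diagonal subsequence, there is thus a function $F$ on $\Gamma$ such that, for each $t$,
\[
\theta_\nu(t)=k_\nu^{-F(t)+o(1)},\qquad r_\nu(t)\ge k_\nu^{F(t)-\alpha t-o(1)},\qquad t/2\le F(t)\le\alpha t .
\]
If $F(t)\ne F(t')$, then $\theta_\nu(t)$ and $\theta_\nu(t')$ are separated for large $\nu$. We apply Proposition \ref{prop:key}, bound $R_{\tau_i}$ by $1$, and let $\nu\to\infty$ along a subsequence on which the pair $i,j$ is constant. This gives the following.
\begin{enumerate}
\item[($*_1$)] If $t_0<\dots<t_m$ in $\Gamma$ have pairwise distinct values under $F$, then there are $i\le j$ with
\[
\alpha t_j-F(t_j)\ge(1-\alpha)t_i .
\]
\end{enumerate}

Consider the blocks of $F$ and put $q_a:=L_a/S_a$. From $L_a\le2F_a\le2\alpha S_a$ we get $1\le q_a\le2\alpha$, and $S_{a+1}/S_a=\sigma q_a$. Let
\[
O_a:=\Big(\frac{(1-\alpha)S_a}{\sigma^{m+1}q_a^m},\ (1-\alpha)S_a\Big).
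\]
By \eqref{eq:sigma1}, the left endpoint of $O_a$ is at least $(\alpha-q_a/2)S_a\ge\alpha S_a-F_a$. By Lemma \ref{lem:cover} with $d=m$, some point $y$ lies in $O_{a_0},\dots,O_{a_m}$ with $a_0<\dots<a_m$. The times $t_i:=S_{a_i}$ have distinct values under $F$, and
\[
\alpha t_j-F(t_j)<y<(1-\alpha)t_i\qquad\text{for all }i,j .
\]
This contradicts ($*_1$).
\end{proof}

\section{Adding a regularity assumption}\label{sec:reg}
Under regularity, a slow orbit has a frequency whose amplitude is essentially the whole error $R_\tau$. We then need not replace $R_{\tau_i}$ by $1$ in Proposition \ref{prop:key}, and this leads to the exact exponent. The first step is to show that $x_n$ is far from the mean of its successors.

\begin{lemma}\label{lem:mean}
Let the orbit be $(p,c)$-regular, let $R_n>0$, and let $K\ge24\cdot8^pc\,R_n^{1-p}$ be an integer. Then
\[
\Big\lVert x_n-\frac1K\sum_{l=n}^{n+K-1}x_l\Big\rVert\ge\frac{R_n}4 .
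\]
\end{lemma}
\begin{proof}
Let $\bar x$ be the mean in the statement, $R:=R_n$, $\lambda:=K/192$ and $A:=\mathrm{Id}-T$. By Banach's fixed point theorem there is a $z$ with $z=(\bar x+\lambda Tz)/(1+\lambda)$, that is, $Az=(\bar x-z)/\lambda$. From $\norm{Tz}\le\norm{z}$ we get $\norm{z}\le\norm{\bar x}\le R$.

Since $A$ is monotone, $\langle Az-a_l,z-x_l\rangle\ge0$ for all $l$. By \eqref{eq:firm},
\[
\langle a_l,x_l\rangle=\tfrac12(R_l^2-R_{l+1}^2+v_l^2)\le R_l^2-R_{l+1}^2 .
\]
Averaging over $n\le l<n+K$, we obtain
\[
\frac{\norm{z-\bar x}^2}\lambda\le\frac1K\sum_l\langle a_l,x_l\rangle-\frac1K\langle x_n-x_{n+K},z\rangle\le\frac{3R^2}K .
\]
So $\norm{z-\bar x}\le R/8$ and $\norm{Az}\le24R/K$. Regularity gives $\dist(z,\Fix(T))\le(24cR/K)^{1/p}\le R/8$. Thus $\dist(\bar x,\Fix(T))\le R/4$, whereas $\dist(x_n,\Fix(T))\ge R/2$ by \eqref{eq:dist}.
\end{proof}

\begin{lemma}\label{lem:radius}
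Let the orbit be $(p,c)$-regular, let $0<\beta<1/(p-1)$, and let $\tau$ be sufficiently large in terms of $N,p,c,\beta$. Suppose that $R_{2\tau}\ge\max\{R_\tau/\log\tau,(2\tau)^{-\beta}\}$. Then there is a frequency $\theta$ with
\[
R_\tau^{p-1}\lessapprox\theta\lessapprox\tau^{-1/2}\qquad\text{and}\qquad R_\tau\lessapprox r(\tau,\theta).
\]
\end{lemma}
\begin{proof}
Let $y:=y^\tau$ and $K:=\lceil24\cdot8^pc\,R_{2\tau}^{1-p}\rceil$. As $\beta(p-1)<1$, we have $K\le\tau/2$ for large $\tau$. The operator $(Ww)_n:=w_n-\frac1K\sum_{l=n}^{n+K-1}w_l$ satisfies
\[
\norm{Ww}_1\le\min\{2\norm{w}_1,K\norm{\Delta w}_1\}.
\]
Lemma \ref{lem:mean}, applied for $\tau\le n\le2\tau-K$, gives $\norm{Wy}_1\ge\tau R_{2\tau}/8$. Also, \eqref{eq:firm} and the Cauchy--Schwarz inequality give $\norm{\Delta y}_1\le3\sqrt\tau R_\tau$.

Decompose $y$ by \eqref{eq:LP} with $\theta_0\asymp1/(K\log^2\tau)$. By Lemma \ref{lem:bern},
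\[
\norm{W(y-P_1y)}_1\lesssim\sqrt\tau R_\tau,\qquad\norm{WP_{\theta_0}y}_1\lesssim K\theta_0\tau R_\tau\lesssim\frac{\tau R_\tau}{\log^2\tau}.
\]
Both bounds are $o(\tau R_{2\tau})$. Hence $R_{2\tau}\lesssim\sum_{\theta>\theta_0}r(\tau,\theta)$, and this sum has $O(\log\tau)$ terms. So some $\theta>\theta_0$ satisfies $R_\tau\lessapprox r(\tau,\theta)$. The lower bound on $\theta$ follows from $K\lesssim R_{2\tau}^{1-p}$. The upper bound follows from $\tau\theta\,r(\tau,\theta)\lesssim\norm{\Delta y}_1\lesssim\sqrt\tau R_\tau$.
\end{proof}

\begin{theorem}[Finitary version of the lower bound in Theorem \ref{thm:main}(a)]\label{thm:reg}
Let $N\ge1$, $p>1$, $c>0$ and $\beta<\beta_m^*(p)$. There is a constant $C=C(N,p,c,\beta)$ such that every normalized $(p,c)$-regular orbit in $\R^N$ satisfies
\[
\forall k\ge C\ \exists n\in[k,k^C]\ \big(\norm{x_n-x^*}\le n^{-\beta}\big).
\]
\end{theorem}
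\begin{proof}
Let $b:=(p-1)\beta$. Increasing $\beta$ if necessary, we have $1/2<b<1$ and $(2b)^m<p$. Thus $(bu)^m<1+(p-1)(u-1)$ at $u=1/b$ and at $u=2$, and by convexity also in between. Fix $\sigma>1$ with
\begin{equation}\label{eq:sigma2}
\sigma^{m+1}(bu)^m\le1+(p-1)(u-1)\qquad(1/b\le u\le2),
\end{equation}
and let $\Gamma$ be as in Definition \ref{def:blocks}.

Suppose that for each $\nu$ there are $k_\nu\ge\nu$ and a normalized $(p,c)$-regular orbit with $R_n>n^{-\beta}$ on $[k_\nu,k_\nu^\nu]$. For $t\in\Gamma$ and large $\nu$, Lemmas \ref{lem:plateau} and \ref{lem:radius} give a time $\tau_\nu(t)=k_\nu^{t+o(1)}$ and a frequency $\theta_\nu(t)$. After passing to a diagonal subsequence, there are functions $F,\varphi$ on $\Gamma$ with
\[
\theta_\nu(t)=k_\nu^{-F(t)+o(1)},\qquad R_{\tau_\nu(t)}^{\,p-1}=k_\nu^{-\varphi(t)+o(1)},\qquad t/2\le F(t)\le\varphi(t)\le bt .
\]
The amplitude of $\theta_\nu(t)$ is at least $R_{\tau_\nu(t)}k_\nu^{-o(1)}$. So the inequality of Proposition \ref{prop:key} implies $\tau_i\theta_iR_{\tau_j}\le R_{\tau_i}k_\nu^{o(1)}$. In the limit we obtain:
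\begin{enumerate}
\item[($*_2$)] If $t_0<\dots<t_m$ in $\Gamma$ have pairwise distinct values under $F$, then there are $i\le j$ with
\[
\varphi(t_j)\ge\varphi(t_i)+(p-1)(t_i-F(t_i)).
\]
\end{enumerate}
Since $F(t)<t$, such a pair has $i<j$. For $m=0$ this is already a contradiction, so let $m\ge1$.

Consider the blocks of $F$ and put $u_a:=L_a/F_a$. From $F_a\le bS_a\le bL_a$ and $L_a\le2F_a$ we get
\[
1/b\le u_a\le2,\qquad S_{a+1}=\sigma u_aF_a,\qquad S_{a+1}/S_a\le\sigma bu_a .
\]
Let
\[
O_a:=\big(bS_{a+1},\ \sigma(S_{a+1}/S_a)^{m-1}\,bS_{a+1}\big).
\]
By \eqref{eq:sigma2}, the right endpoint of $O_a$ is at most
\begin{equation}\label{eq:right}
\sigma^{m+1}(bu_a)^mF_a\le F_a+(p-1)(L_a-F_a)\le\varphi(L_a)+(p-1)(L_a-F(L_a)).
\end{equation}
By Lemma \ref{lem:cover} with $d=m-1$, some point $y$ lies in $O_{a_0},\dots,O_{a_{m-1}}$ with $a_0<\dots<a_{m-1}$. Put $t_i:=L_{a_i}$ for $i<m$, and $t_m:=S_{a_{m-1}+1}$. These times are increasing, and their values $F_{a_0},\dots,F_{a_{m-1}},F_{a_{m-1}+1}$ under $F$ are distinct. For all $i<j$, \eqref{eq:right} gives
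\[
\varphi(t_j)\le bt_m<y<\varphi(t_i)+(p-1)(t_i-F(t_i)).
\]
This contradicts ($*_2$).
\end{proof}

\section{Optimality of the exponents}\label{sec:opt}
We construct a planar orbit which lingers on a sparse sequence of circles, and then stagger $m$ such orbits. We identify $\R^2$ with $\C$.

\begin{lemma}\label{lem:H}
Let $\psi(r):=\min\{1,\max\{0,r-1\}\}$. The mapping $H:\C\to\C$ given by $H(0):=0$ and
\[
H(z):=2\sqrt{\psi(|z|)}\,\frac z{|z|}+\ii\,\psi(|z|)\,z
\]
is continuous and monotone.
\end{lemma}
\begin{proof}
Continuity is clear, and $H$ vanishes on the unit disc. Write $H(z)=(g(r)+\ii h(r))z/r$ with $r=|z|$. For $r>1$, $r\ne2$, the derivative of $H$ in the orthonormal basis $z/r,\ \ii z/r$ is
\[
\begin{pmatrix}g'&-h/r\\h'&g/r\end{pmatrix}.
\]
As $g,g'\ge0$, its symmetric part is positive semidefinite if $4gg'/r\ge(h'-h/r)^2$. For $1<r<2$ this reads $8/r\ge r^2$, which holds. For $r>2$ both sides vanish. So for $w\ne0$, the continuous function $t\mapsto\langle H(z+tw),w\rangle$ has a nonnegative derivative outside a finite set, and it is therefore nondecreasing.
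\end{proof}

\begin{lemma}\label{lem:plane}
Let $p>1$, let $\rho_0>0$ be sufficiently small in terms of $p$, and let $\rho_{k+1}:=\rho_k^p$. There is a firmly nonexpansive $T:\C\to\C$ with $\Fix(T)=\{0\}$ and the following properties.
\begin{enumerate}[(i)]
\item There is a $c$ with $|z|^p\le c|z-Tz|$ for all $|z|\le1$.
\item The orbit starting at $z_0:=\rho_0$ satisfies, for every $k\in\N$,
\[
|z_n|\ge\frac{\rho_k}2\quad\text{and}\quad|z_{n-1}-z_n|\ge\frac{\rho_k^p}2\qquad\text{whenever }1\le n\le\frac1{20}\rho_k^{-2(p-1)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\vartheta_k:=\rho_k^{p-1}$, so that $\rho_{k+1}=\vartheta_k\rho_k$. For small $\rho_0$ we have $\vartheta_k\le1/4$ and $\vartheta_{k+1}\le\vartheta_k/2$ for all $k$. The series
\[
B(z):=\sum_{k\ge0}\vartheta_k\rho_{k+1}H(z/\rho_{k+1})
\]
converges locally uniformly, so $B$ is continuous and monotone by Lemma \ref{lem:H}. Let $T:=(\mathrm{Id}+B)^{-1}$. For $r=|z|>0$, write $B(z)=(g(r)+\ii h(r))z/r$, where $g,h\ge0$. If $r\le\rho_k$, the terms with index less than $k$ vanish. Hence
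\begin{align}
g(r)\le4\vartheta_k^2\rho_k\quad\text{and}\quad h(r)\le2\vartheta_k\rho_k\qquad&\text{if }r\le\rho_k,\label{eq:up}\\
h(r)\ge\vartheta_kr\qquad&\text{if }r\ge2\rho_{k+1}.\label{eq:low}
\end{align}
By \eqref{eq:low}, the only zero of $B$ is $0$.

(i) If $2\rho_{k+1}\le r\le2\rho_k$, then \eqref{eq:low} gives $h(r)\ge2^{1-p}r^p$. If $2\rho_0\le r\le1$, it gives $h(r)\ge\vartheta_0r^p$. So $|w|^p\le c'|Bw|$ on the unit disc for some $c'$. For $|z|\le1$ and $w:=Tz$, we have $|w|\le1$ and $|Bw|=|z-Tz|\le1$. Therefore
\[
|z|\le|w|+|Bw|\le\big((c')^{1/p}+1\big)|z-Tz|^{1/p}.
\]

(ii) We have $z_n=z_{n+1}+Bz_{n+1}$, so no $z_n$ is zero. If $r:=|z_{n+1}|\le\rho_k$, then \eqref{eq:up} gives
\[
|z_n|^2-|z_{n+1}|^2=2rg(r)+g(r)^2+h(r)^2\le13\vartheta_k^2\rho_k^2 .
\]
Thus $\min\{|z_n|^2,\rho_k^2\}$ starts at $\rho_k^2$ and loses at most $13\vartheta_k^2\rho_k^2$ per step. For $n\le\vartheta_k^{-2}/20$ it follows that $|z_n|\ge\rho_k/2\ge2\rho_{k+1}$. By \eqref{eq:low}, we then have $|z_{n-1}-z_n|=|Bz_n|\ge\vartheta_k\rho_k/2$.
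\end{proof}

\begin{proposition}\label{prop:example}
Let $N\ge2$, $p>1$ and $\gamma:=p^{1/m}/(2(p-1))$. There is a $p$-regular orbit in $\R^N$ with
\[
\liminf_{n\to\infty}n^{\gamma}R_n>0\qquad\text{and}\qquad\liminf_{n\to\infty}n^{p\gamma}v_n>0 .
\]
\end{proposition}
\begin{proof}
Let $q:=p^{1/m}$, let $s_0>0$ be small, and let $s_{j+1}:=s_j^q$. For $0\le i<m$, apply Lemma \ref{lem:plane} with $\rho_k:=s_{i+km}$. Take the product of the $m$ mappings and of their orbits on $\C^m$. If $N$ is odd, let $T$ send the remaining coordinate to $0$ and start that coordinate at $0$. The product is firmly nonexpansive, and $0$ is its only fixed point. For $s_0\le m^{-1/2}$ the orbit is normalized, and it is $p$-regular by (i).

Given a large $n$, let $j\ge1$ be the least index with $20n\le s_j^{-2(p-1)}$. By minimality, $s_j=s_{j-1}^q>(20n)^{-\gamma}$. Part (ii) for the plane with $i\equiv j\pmod m$ gives $R_n\ge s_j/2$ and $v_{n-1}\ge s_j^p/2$.
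\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorems \ref{thm:reg} and \ref{thm:res} give $\beta_N(p)\ge\beta_m^*(p)$ and $\alpha_N\ge\underline\alpha_m$.

For the converse, consider first the resolvent of $x\mapsto\norm{x}^{p-1}x$ on $\R^N$. Its nonzero normalized orbits are $p$-regular, by the argument for Lemma \ref{lem:plane}(i). They satisfy $R_n=R_{n+1}+R_{n+1}^p$ and $v_n=R_{n+1}^p$. Hence $R_{n+1}^{1-p}-R_n^{1-p}\to p-1$, so $R_n$ and $v_n$ have the exact orders $n^{-1/(p-1)}$ and $n^{-p/(p-1)}$. Together with Proposition \ref{prop:example}, this proves (a). Letting $p\to\infty$ gives $\alpha_N\le1$. Proposition \ref{prop:example} with $p=m+1$ gives
\[
\alpha_N\le\frac{(m+1)^{1+1/m}}{2m}=\overline\alpha_m .
\]

Finally, $\log E_m=1+\log m+O(1/m)$ yields $\overline\alpha_m=\frac12+\frac{1+\log m}{2m}+O(m^{-2}\log^2m)$. As $\frac12<\underline\alpha_m\le\overline\alpha_m$, the equation defining $\underline\alpha_m$ gives
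\[
\log\frac{\overline\alpha_m}{\underline\alpha_m}=\frac1m\log\frac{\underline\alpha_m}{1-\underline\alpha_m}=O\Big(\frac{\log m}{m^2}\Big).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:subseq}
At the times $n=\lfloor\rho_k^{-2(p-1)}/20\rfloor$, the planar orbit of Lemma \ref{lem:plane} has $R_n$ at least of order $n^{-1/(2(p-1))}$ and $v_{n-1}$ at least of order $n^{-p/(2(p-1))}$. The latter exponent tends to $1/2$ as $p\to\infty$. So for $N\ge2$, no exponents better than the dimension-free ones are valid for all orbits and all large $n$. An orbit in $\R^N$ which is that slow infinitely often must be polynomially faster at other times.
\end{remark}

\begin{remark}\label{rem:IY}
The method of \cite{IY} is $x_{n+1}=T(x_n-\lambda_nf(y_n,x_n)\xi_n)$, where $y_n$ approximately maximizes $f(\cdot,x_n)$ on a ball around $0$ and $\xi_n\in\partial f(y_n,\cdot)(x_n)$. It can sustain the dimension-free exponents already in $\R^2$.

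Take $T:=\mathrm{Id}$, $h(s,t):=|s|^p+|t|$, $f(y,x):=h(x)-h(y)$, $y_n:=0$ and $\lambda_n:=1/2$. Choose subgradients whose second coordinate is $\pm1$. A step from $x$ then has length at least $h(x)/2$, which dominates a multiple of $\norm{x}^p$ on the unit ball. Start at $(s_0,0)$, where $s_0>0$ and $ps_0^{p-1}\le1/2$. The iterates $x_n=(s_n,t_n)$ satisfy
\[
s_{n+1}=s_n-\frac p2(s_n^p+|t_n|)s_n^{p-1},\qquad|t_{n+1}|=\frac12\big||t_n|-s_n^p\big| .
\]
If $0<s_n\le s_0$ and $|t_n|\le s_n^p$, then $0<s_{n+1}\le s_n$, and Bernoulli's inequality gives
\[
s_{n+1}^p\ge s_n^p(1-p^2s_n^{2p-2})\ge s_n^p/2\ge|t_{n+1}| .
\]
By induction, $s_n-s_{n+1}$ has the exact order $s_n^{2p-1}$. So the error has the exact order $n^{-1/(2(p-1))}$, and the steps have the exact order $n^{-p/(2(p-1))}$. Since $\lambda_n\norm{\xi_n}^2<2$, the sequence is Fej\'er monotone with respect to the solution set $\{0\}$.
\end{remark}

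\begin{remark}
On the real line, firmly nonexpansive mappings are nondecreasing, so orbits are monotone, $(v_n)$ is summable and $\alpha_1=1$. We have not determined $\alpha_N$ exactly for any $N\ge2$. Theorem \ref{thm:main} gives, for instance, $\alpha_N\ge\underline\alpha_2=3/4$ for $N\le5$, and $\alpha_N\le\overline\alpha_4<0.94$ for $N\ge8$.
\end{remark}

\end{document}
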